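# Same Loss Landscape, Better Downstream: SGD Can Learn What a Multi-Mask Loss Does Not Contain

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xie, Li and Ma explain transfer at optimal pre-training loss in two steps: SGD moves toward flat minima, and flat minima have good features. Their analysis masks one token per sentence. We show that once two tokens are masked, neither flatness nor any other property of the loss landscape can account for transfer in general.

For every k ≥ 2, we give a family of synthetic languages, each with a visible prompt followed by brackets, that have the same population loss function when exactly k brackets are masked. With c possible prompts, every pre-training method that depends only on this function needs at least c/2 labels to reach error 1/4 on a downstream task. Plain SGD on the same loss needs three.

The result for SGD holds in the small-learning-rate limit, for sufficiently large transformers with analytic activations and all weights trained, from almost every minimizer at which the prompts share one embedding. We determine exactly which prompts SGD separates in this setting. For T brackets, the loss depends on marginals of order T−k+1, and the learned representations distinguish marginals of order T−k+2 and nothing further. In a solvable bilinear model, SGD leaves a flattest minimum that has useless features and transfers perfectly, while its sharpness tends to infinity.

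## 1 Introduction

Language models with equal pre-training loss can differ in downstream performance. Liu et al. [1] demonstrate this in the *saturation regime*, where the model predicts the true conditional probabilities, and they propose the trace of the Hessian as the missing quantity. They prove that SGD follows the gradient flow of this trace along the minimizers (their Theorem 4.3). They also give a bracket language for which they argue that the flattest model transfers from a constant number of labels (their Theorem 6.1).

This explanation replaces the value of the population loss L with another property of the same function. We ask how far such an explanation can go. One might hope that a better notion of sharpness, or some global feature of L, always accounts for what SGD gains.

The answer depends on a simplification made in a footnote of [1]: only one token is masked. BERT [2] masks several tokens and adds their losses. The expected sum involves each masked token separately, but the variance of its gradient involves pairs of masked tokens. We show that SGD turns this extra information into features.

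Our languages have a prompt that is never masked, followed by T brackets of which exactly k are masked, with 2 ≤ k ≤ T. As in [1], we run order η⁻² steps with learning rate η → 0.

- **What SGD learns (Theorem 4.3).** Suppose all prompts induce the same marginals of order T−k+1, so that the loss cannot distinguish them. Take a sufficiently large analytic transformer with random weights, equal prompt embeddings and a fitted output layer, and train all its weights. Almost surely, apart from isolated times, two prompts have different representations if and only if their marginals of order T−k+2 differ.
- **A lower bound for every landscape-based method (Theorem 4.4).** On a downstream task with n labels, a linear probe on these representations has expected error at most 1/(n+1) in the limit. Every method that accesses the language only through L has average error at least (1−n/c)/2.
- **Sharper and better (Theorem 5.1).** In a bilinear model we solve the dynamics from every minimizer with positive gains. On an explicit language, the flattest such model has a constant representation. SGD converges to a representation proportional to the indicator of the downstream label, while the trace of the Hessian diverges.

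The condition k ≥ 2 is necessary, since for k = 1 the loss determines the language. The network size in the first two results is independent of c. It is polynomial in T when k = T, and grows exponentially with T−k. These results limit what a general theory can prove. They do not measure the size of the effect on natural text.

## 2 Related Work

**Implicit bias of SGD.** Label noise drives SGD toward flat minima [3, 4, 5]. We use the limit theorem of Li, Wang and Arora [5], which allows general noise. Other kinds of noise are known to behave differently: [4, 5] construct examples in which SGD cycles.

The closest work is that of Xu, Beneventano, Chuang and Ziyin [6]. They study deep linear regression under a minimal-fluctuation ansatz. They show that anisotropic label noise, to which gradient descent is insensitive, can make SGD select arbitrarily sharp minima. We study the limiting dynamics of nonlinear networks under a well-specified cross-entropy loss, and show that the noise produces transferable features that cannot be obtained from the loss. The calculation in our Section 5 is an instance of the balance laws for rescaling symmetries [7, 8].

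**Limits of flatness.** Sharp minima can generalize [9]. Flattest minima can fail to generalize, and sharpness-minimizing algorithms can succeed even when such minima exist [10]. Positive results hold for particular models and data [11]. The negative results concern a training loss built from the labels, so they leave open that another property of that loss explains the success. Our lower bound covers all properties of the population pre-training loss.

**Understanding masked prediction.** Analyses of transfer typically extract the downstream task from the predicted conditional probabilities [12, 13]. Whether these probabilities identify the generating model depends on the masking task [14]. In our examples they carry no information about the downstream label. The multi-mask loss is a composite likelihood, and the failure of the Bartlett identity for composite likelihoods is classical [15].

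**SGD versus population gradients.** Specially constructed networks trained by SGD can emulate general learning algorithms, while approximate population gradients are subject to statistical-query limits [16, 17]. Those lower bounds restrict the number and precision of queries. Ours allows unlimited exact access to the loss, and our upper bound uses random weights and a vanishing learning rate.

## 3 The Noise of SGD Sees More Than the Loss

### 3.1 Formulations

**Languages.** A sentence consists of a prompt $w$, uniform on $[c]$ with $c\ge2$, and a bracket string $x\in\{\pm1\}^T$ drawn from a law $\mu_w$. The *$j$-marginals* of a law are its marginals on all sets of $j$ positions.

Fix $2\le k\le T$ and a law $\nu$ whose $(T-k+1)$-marginals have full support. Let $\mathcal P_\nu$ be the class of languages in which every $\mu_w$ has the same $(T-k+1)$-marginals as $\nu$. We take all probabilities to be rational, only to match the sampling convention of [5].

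**Masked language modeling.** A uniformly random $k$-set $M\subseteq[T]$ is masked. A *context* is a triple $q=(M,x_{-M},t)$ with $t\in M$, so there are $N=k\binom Tk2^{T-k}$ contexts. A model assigns to each prompt a vector of logits $z_w(\theta)\in\mathbb R^N$, smooth in $\theta$. Each SGD step draws a fresh $(w,x,M)$ and uses the loss

$$
\ell(\theta)=\sum_{t\in M}\log\Big(1+\exp\big(-x_t\,[z_w(\theta)]_{(M,x_{-M},t)}\big)\Big).
$$

Each summand involves only $T-k+1$ brackets. Therefore **the function $L=\mathbb E\,\ell$ is the same for all languages in $\mathcal P_\nu$**, whatever the model.

**Saturation regime.** Let $p_q=\nu(x_t=1\mid x_{-M})$, and let $\pi_q$ be the probability of $(M,x_{-M})$. Define

$$
z^*_q=\log\frac{p_q}{1-p_q},\qquad D=\operatorname{diag}\big(\pi_qp_q(1-p_q)\big).
$$

The loss takes its optimal value exactly when $z_w=z^*$ for all $w$. Let $J$ be the Jacobian of

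$$
F(\theta)=c^{-1/2}\big(D^{1/2}(z_w(\theta)-z^*)\big)_{w\in[c]}\in\mathbb R^{cN},
$$

and put $K=JJ^\top$. Let $\Gamma$ be the set where $F=0$ and $K$ is invertible. It is a smooth manifold of global minimizers, with tangent space $\ker J$.

### 3.2 The Limiting Flow

For each prompt define a symmetric $N\times N$ matrix $C_w$. If $q=(M,x_{-M},t)$ and $q'=(M,x_{-M},t')$ come from the same masked string, set

$$
(C_w)_{qq'}=\operatorname{Corr}_{\mu_w}(x_t,x_{t'}\mid x_{-M}).
$$

All other entries are zero. Put $C=\operatorname{diag}(C_1,\dots,C_c)$, and let $\Sigma$ be the covariance of $\nabla\ell$.

**Lemma 3.1.** *On $\Gamma$, we have $\nabla^2L=J^\top J$ and $\Sigma=J^\top CJ$. Moreover, $C_w=C_{w'}$ if and only if $\mu_w$ and $\mu_{w'}$ have the same $(T-k+2)$-marginals.*

Wherever $K$ is invertible, let $Y$ be the unique solution of $KY+YK=C$. Define the vector $b(\theta)\in\ker J$ by

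$$
\langle b(\theta),v\rangle=-\operatorname{Tr}\big[KY\,J(\partial_vJ)^\top\big]\qquad\text{for all }v\in\ker J. \tag{1}
$$

We call $\dot\theta=b(\theta)$ the *limiting flow*.

**Lemma 3.2.** *Let $\theta(\cdot)$ solve the limiting flow on $[0,\tau]$, with $\theta(0)\in\Gamma$. Start SGD at $\theta(0)$. As $\eta\to0$, its iterate after $\lfloor\tau/\eta^2\rfloor$ steps converges in probability to $\theta(\tau)$. For initial points near $\theta(0)$, the limit also exists and depends continuously on the initial point.*

With one mask, $C=I$ and $KY=I/2$. Then (1) becomes $b=-\frac14\nabla_\Gamma\operatorname{Tr}[\nabla^2L]$, the flow of [1].

A useful comparison is *single-target SGD*. It masks $k$ brackets, scores one of them chosen uniformly, and multiplies that loss by $k$. Its population loss is also $L$, but $C$ is replaced by $kI$. It therefore follows the flatness flow at $k$ times the speed.

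## 4 Implicit Bias Provably Learns Features That the Landscape Cannot Identify

**Models.** Each prompt has an embedding $e_w\in\mathbb R^d$. It passes through a matrix $E\in\mathbb R^{d\times d}$, an encoder $h_\psi$ with $m$ output features, and a linear head $u$:

$$
[z_w(\theta)]_q=u^\top h_\psi(Ee_w;q),\qquad \theta=(e_1,\dots,e_c,E,\psi,u).
$$

All of $\theta$ is trained with one learning rate. Fix any context $q_0$ as a template. The *representation* of a prompt is $r_w=h_\psi(Ee_w;q_0)$.

**Assumption 4.1.** *The embedding dimension satisfies $d\ge N(N+3)/2$. The encoder $h_\psi(y;q)$ is real-analytic in $(y,\psi)$ on the whole space. For some $\psi^\circ$, the second-order Taylor polynomials at $y=0$ of the $m$ maps*

$$
y\mapsto\big([h_{\psi^\circ}(y;q)]_i\big)_q,\qquad i\in[m],
$$

*span all polynomial maps $\mathbb R^d\to\mathbb R^N$ of degree at most two.*

The spanning condition concerns one setting of the weights, which training need never visit. It holds for the following one-layer transformer. Encode the prompt as $\xi_0=(y,0)\in\mathbb R^{d+3T}$. For $j\ge1$, let $\xi_j$ be the one-hot encoding, in the last $3T$ coordinates, of position $j$ together with its bracket or mask. Set

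$$
h_\psi(y;q)=\sigma\Big(W_R\xi_t+\sum_{j=0}^Ta_{tj}W_V\xi_j+\beta\Big),\qquad (a_{tj})_j=\operatorname{softmax}_j\langle W_Q\xi_t,W_K\xi_j\rangle .
$$

**Lemma 4.2.** *Let $\sigma$ be real-analytic and not a polynomial, for example GELU or tanh. If $d\ge N(N+3)/2$ and $m\ge N\binom{d+2}2$, this transformer satisfies Assumption 4.1. So does every analytic encoder that contains it as a special case.*

For $T=k=2$, it suffices to take $d=5$ and $m=42$.

**Initialization.** Draw $\omega=(e,E,\psi,u_0)$ from any distribution with a density, and give every prompt the embedding $e$. Let $\Phi\in\mathbb R^{N\times m}$ have rows $h_\psi(Ee;q)^\top$. Move the head to the nearest optimal one:

$$
u=u_0+\Phi^\top(\Phi\Phi^\top)^{-1}(z^*-\Phi u_0). \tag{2}
$$

Call the result $\bar\theta$. It does not depend on which language in $\mathcal P_\nu$ is used. For a given language, let $[0,\tau_{\max})$ be the maximal interval of existence of the limiting flow from $\bar\theta$.

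**Main Intuitions.** We do not solve the flow. It sees a prompt only through $C_w$, so symmetry keeps prompts with equal $C_w$ together. Symmetry also makes the relative velocity of two prompts at time zero a fixed linear function of $C_w-C_{w'}$. We show that this function is injective at one specially chosen network. Analyticity then carries the conclusion to almost every network, and from time zero to all but isolated times.

**Theorem 4.3.** *Suppose Assumption 4.1 holds. With probability one, $\bar\theta$ is well defined and lies in $\Gamma$, and there is an injective linear map $\mathcal M$ from symmetric $N\times N$ matrices to $\mathbb R^m$ with the following property. For every language in $\mathcal P_\nu$ and all prompts $w,w'$, the limiting flow from $\bar\theta$ satisfies:*

1. *As $\tau\to0$, $\;r_w(\tau)-r_{w'}(\tau)=\tau\,\mathcal M(C_w-C_{w'})+O(\tau^2)$.*
2. *If $\mu_w$ and $\mu_{w'}$ have the same $(T-k+2)$-marginals, then $r_w(\tau)=r_{w'}(\tau)$ for all $\tau<\tau_{\max}$.*
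3. *Otherwise, the times at which $r_w(\tau)=r_{w'}(\tau)$ have no accumulation point in $[0,\tau_{\max})$.*

By part 1, every conditional correlation between two masked brackets can be read linearly from the representation, to first order in $\tau$. The model is never asked to predict these correlations. Its predictions and its loss are constant along the flow.

**Downstream Task.** Fix two laws $\mu_+$ and $\mu_-$ that share the $(T-k+1)$-marginals of $\nu$ and differ in their $(T-k+2)$-marginals. Here are two examples with $\nu$ uniform.

- For any $2\le k\le T$, let $\mu_\pm$ be uniform on $\{x:x_1x_2\cdots x_{T-k+2}=\pm1\}$.
- For $k=T$ even, let $\mu_+$ be uniform on balanced strings, which is the language of [1]. Let $\mu_-$ be uniform on all strings.

A labeling $f:[c]\to\{\pm1\}$ defines the language $P_f$ with $\mu_w=\mu_{f(w)}$. The task is to predict $f(w)$ for a uniform prompt, given $n\ge1$ labeled i.i.d. uniform prompts. In the second example, it asks whether a prompt calls for balanced brackets.

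We use the nearest-class-mean probe on $r_w$, which is a linear classifier. If only one class appears in the sample, the probe predicts that class.

Call a pre-training method *landscape-based* if the law of its output depends on the language only through the function $L$. It may be randomized and computationally unbounded. This covers gradient descent on $L$. It also covers minimizing any sharpness measure of $L$ over the optimal models, with any fixed tie-breaking rule.

**Theorem 4.4.** *For the languages $P_f$, the following hold.*

1. *Suppose Assumption 4.1 holds. For almost every $\bar\theta$, every $f$, and every $\tau\in(0,\tau_{\max})$ outside a discrete set, run SGD for $\lfloor\tau/\eta^2\rfloor$ steps from $\bar\theta$ or from any point sufficiently close to it. If $p$ is the fraction of prompts labeled $+1$, the probe satisfies*

$$
\limsup_{\eta\to0}\ \mathbb E[\mathrm{error}]\le p(1-p)^n+(1-p)p^n\le\frac1{n+1}.
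$$

2. *Let $f$ be uniformly random. Every landscape-based method, followed by any downstream learning algorithm, satisfies*

$$
\mathbb E[\mathrm{error}]\ge\frac12\Big(1-\frac nc\Big).
$$

*The same lower bound holds for single-target SGD, with any learning rate and number of steps, from any initialization independent of $f$.*

For balanced $f$, the first bound is $2^{-n}$. There are finitely many labelings, so given $\bar\theta$, every sufficiently small $\tau>0$ works for all of them at once.

Thus SGD has the constant-sample transfer that [1] attributes to flatness. On these languages, no theorem of the form "every flattest model transfers from $o(c)$ labels" can hold, however sharpness is defined from $L$, as long as a flattest model exists.

## 5 SGD Leaves the Flattest Model on a Synthetic Language

Section 4 starts near equal embeddings, gives no explicit margin, and does not identify the flattest model. A bilinear model removes these three restrictions.

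**Models.** Let $z_w=g_wa_w$, with a trainable gain $g_w\in\mathbb R$ and a trainable vector $a_w\in\mathbb R^N$. The representation of $w$ is $g_w$. Assume $z^*\ne0$, and let $\Gamma_+$ be the set of minimizers with all gains positive. Define

$$
g_\flat=\Big(\frac{z^{*\top}Dz^*}{\operatorname{Tr}D}\Big)^{1/4},\qquad
\kappa_w=\frac{z^{*\top}D^{1/2}C_wD^{1/2}z^*}{z^{*\top}Dz^*}\ge0 .
$$

**Theorem 5.1.** *The unique minimizer of $\operatorname{Tr}[\nabla^2L]$ on $\Gamma_+$ has $g_w=g_\flat$ for every $w$. From every point of $\Gamma_+$, the limiting flow exists for all time and $g_w(\tau)\to\kappa_w^{1/4}g_\flat$. If all $\kappa_w>0$, the ratio of the trace of the Hessian to its minimum converges to*

$$
\frac1{2c}\sum_w\big(\kappa_w^{1/2}+\kappa_w^{-1/2}\big).
$$

*If some $\kappa_w=0$, the trace grows as $\Theta(\sqrt\tau)$.*

**Pre-training Distribution.** Take $T=k=3$. Under $\mu_+=\nu$, let the brackets be independent and equal to $+1$ with probability $2/3$. Let $\mu_-$ be uniform on the three strings with exactly two entries $+1$. The two laws have the same 1-marginals, and $z^*=(\log2)\mathbf 1$.

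Independence gives $\kappa=1$ under $\mu_+$. Under $\mu_-$ the sum of the brackets is constant, which gives $\kappa=0$. Hence on $P_f$,

$$
g_w(\tau)\longrightarrow g_\flat\,\mathbb 1[f(w)=+1].
$$

For nonconstant $f$, the flow started at the flattest model turns a constant representation into the downstream label, while sharpness increases without bound. The flow of single-target SGD stays at the flattest model.

## 6 Conclusion

With one mask, the small-learning-rate bias of SGD in the saturation regime is determined by the population loss. With two or more, it also depends on the correlations between masked tokens. On our synthetic languages this dependence is enough to solve a task about which the loss contains no information. A general theory of transfer for masked language models must therefore take account of how the loss is sampled.

Our lower bound needs the absence of single-mask examples: if they have positive probability, the loss determines the language again. It would be interesting to find an approximate version for such schemes. We also leave open quantitative margins for transformers, and what SGD learns on time scales longer than $\eta^{-2}$.

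## A Omitted Proofs in Section 3

**Proof of Lemma 3.1.** As a function of the logits, the population loss has zero gradient at the optimum, and its Hessian there is $c^{-1}I_c\otimes D$. The chain rule gives $\nabla^2L=J^\top J$ on $\Gamma$.

At the optimum, the derivative of $\ell$ with respect to a scored logit $[z_w]_q$ is $p_q-\mathbb 1[x_t=1]$. It has mean zero given $(w,M,x_{-M})$. Two logits are scored in the same step only if they share $(w,M,x_{-M})$. In that case the expected product of their derivatives is

$$
c^{-1}\pi_q\operatorname{Cov}_{\mu_w}\big(\mathbb 1[x_t=1],\mathbb 1[x_{t'}=1]\mid x_{-M}\big)=c^{-1}\big(D^{1/2}C_wD^{1/2}\big)_{qq'}.
$$

The chain rule now gives $\Sigma=J^\top CJ$.

The joint law of two nonconstant bits is determined by their means and their correlation. So, given the $(T-k+1)$-marginals, knowing $C_w$ is equivalent to knowing the laws of $(x_{-M},x_t,x_{t'})$ for all $M$ and all distinct $t,t'\in M$. Every set of $T-k+2$ positions arises in this way. ∎

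We use the following case of Theorem 4.6 of [5], in the finite-time form described in the remark after that theorem.

**Fact A.1 (Li, Wang and Arora).** *Let SGD sample uniformly from finitely many smooth losses with mean $L$. Let $\Gamma$ be a smooth manifold of minimizers on which the rank of $H=\nabla^2L$ equals the codimension. Suppose gradient flow from an open neighborhood $U$ of $\Gamma$ converges to $\Gamma$. Then its limit is continuous in the initial point.*

*Suppose also that $\operatorname{range}\Sigma\subseteq\operatorname{range}H$ on $\Gamma$. Let $X$ be the symmetric solution of $HX+XH=\Sigma$ with range in that of $H$, and let $\Pi$ be the orthogonal projection onto the tangent space. Suppose the equation*

$$
\dot\theta=-\tfrac12\,\Pi\,\partial^2(\nabla L)[X]
$$

*has a solution in $\Gamma$ on $[0,\tau]$, with $\tau>0$, starting at the gradient-flow limit of $\theta_0\in U$. Then the SGD iterate from $\theta_0$ after $\lfloor\tau/\eta^2\rfloor$ steps converges in probability to $\theta(\tau)$ as $\eta\to0$.*

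**Proof of Lemma 3.2.** Rational probabilities can be realized by uniform sampling from a list with repetitions. Lemma 3.1 gives the rank and range conditions.

Near each point of $\Gamma$, the Jacobian $J$ has full row rank and the loss is strongly convex in the logits. Hence $\|\nabla L\|^2\ge a(L-\min L)$ locally, for some $a>0$. Gradient flow from a sufficiently close point then has length $O(\sqrt{L-\min L})$ and converges to $\Gamma$. This provides $U$.

The matrix $X=J^\top YJ$ satisfies $HX+XH=J^\top(KY+YK)J=\Sigma$. For a tangent vector $v$, differentiate $H=J^\top J$ along a curve in $\Gamma$. By the symmetry of third derivatives,

$$
\big\langle v,\partial^2(\nabla L)[X]\big\rangle=\operatorname{Tr}[X\,\partial_vH]=2\operatorname{Tr}\big[JX(\partial_vJ)^\top\big]=2\operatorname{Tr}\big[KYJ(\partial_vJ)^\top\big].
$$

So the equation in Fact A.1 is the limiting flow. The last claim follows from the continuity of the gradient-flow limit and the continuous dependence of ODE solutions on initial data. ∎

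## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

We use the standard differentiation argument for ridge functions [18]. Set $W_Q=W_K=0$, so that attention is uniform. Each feature can then be chosen independently to be any function of the form

$$
\sigma\big(\langle\alpha,y\rangle+\langle\gamma,\phi_q\rangle+\beta\big),\qquad \phi_q=\Big(\xi_t,\sum_{j\ge1}\xi_j\Big).
$$

The vectors $\phi_q$ are distinct for distinct contexts.

Suppose the second-order Taylor polynomials of these functions do not span. Then some nonzero functional

$$
\Lambda[G]=\sum_q\sum_{|I|\le2}\lambda_{q,I}\,\partial_y^IG(0,\phi_q)
$$

annihilates every function $G(y,\phi)=\sigma(\langle\alpha,y\rangle+\langle\gamma,\phi\rangle+\beta)$. Replace $(\alpha,\gamma)$ by $(s\alpha,s\gamma)$ and differentiate $j\ge0$ times at $s=0$. This gives

$$
\sigma^{(j)}(\beta)\,\Lambda\big[(\langle\alpha,y\rangle+\langle\gamma,\phi\rangle)^j\big]=0 .
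$$

Since $\sigma$ is not a polynomial, no derivative $\sigma^{(j)}$ vanishes identically. Powers of linear forms span all polynomials, so $\Lambda$ annihilates every polynomial in $(y,\phi)$. Apply it to $y^I$ times a polynomial in $\phi$ that equals one at $\phi_q$ and zero at the other contexts. This gives $\lambda_{q,I}=0$ for all $q$ and $I$, a contradiction.

The space to be spanned has dimension $N\binom{d+2}2$, so that many features suffice. An analytic encoder containing this one inherits the setting $\psi^\circ$. ∎

### B.2 Proof of Theorem 4.3

**Step 1: symmetry.** Formula (1) makes sense for arbitrary symmetric matrices $C_1,\dots,C_c$, and is linear in them. Permuting the prompts acts orthogonally on $\theta$ and permutes the blocks of $F$. Hence $b$ is equivariant under simultaneous permutations of the $e_w$ and the $C_w$.

Consider a point of $\Gamma$ at which all embeddings are equal, and write the $e_w$-component of $b$ as $\sum_{w'}M_{ww'}(C_{w'})$. Every permutation fixes this point. So all the maps $M_{ww}$ equal one map $M_1$, and all the $M_{ww'}$ with $w\ne w'$ equal one map $M_2$. With $\mathcal M_0=M_1-M_2$,

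$$
\dot e_w-\dot e_{w'}=\mathcal M_0(C_w-C_{w'}).
$$

At this point, the motion of $E$ and $\psi$ changes all representations equally. Let $R$ be the Jacobian of $e\mapsto h_\psi(Ee;q_0)$. Then

$$
\dot r_w-\dot r_{w'}=\mathcal M(C_w-C_{w'}),\qquad \mathcal M=R\,\mathcal M_0 . \tag{3}
$$

The map $\mathcal M$ depends on the point and on $\nu$, but not on the language.

**Step 2: one point at which $\mathcal M$ is injective.** Let $S_1,\dots,S_{N'}$ be a basis of the symmetric $N\times N$ matrices, where $N'=N(N+1)/2$. Since $d\ge N+N'$, we can write $y=(y',y'',y''')$ with $y'\in\mathbb R^N$ and $y''\in\mathbb R^{N'}$. By Assumption 4.1 there is a head $u^\circ$ such that

$$
D^{1/2}\Big(\big(u^{\circ\top}h_{\psi^\circ}(y;q)\big)_q-z^*\Big)=y'+\sum_{i=1}^{N'}y''_iS_iy'+O(\|y\|^3). \tag{4}
$$

For $\lambda>0$, take $\omega_\lambda=(0,\lambda I,\psi^\circ,u^\circ)$. The constant terms in Assumption 4.1 span $\mathbb R^N$, so $\Phi$ has rank $N$. By (4) the head is already optimal, and (2) leaves it unchanged. The linear terms at $q_0$ span all linear forms, so $R$ is injective.

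Let $A$ be the derivative of $D^{1/2}z_w$ with respect to $e_w$. Let $B$ be its derivative with respect to the shared parameters $(E,\psi,u)$. By (4), $A=\lambda[\,I_N\ \ 0\,]$. Since $e_w=0$, the matrix $B$ does not depend on $\lambda$. We have

$$
J=c^{-1/2}\big[\,I_c\otimes A\quad \mathbf 1\otimes B\,\big],\qquad K=c^{-1}\big(\lambda^2I+\mathbf 1\mathbf 1^\top\otimes BB^\top\big).
$$

So $K$ is invertible, and $c\lambda^{-2}K\to I$ as $\lambda\to\infty$. The product $KY$ is continuous in $K$ and unchanged when $K$ is multiplied by a positive scalar. Therefore $KY\to C/2$.

Let $v_i\in\mathbb R^d$ be the unit vector of the coordinate $y''_i$. Then

$$
Av_i=0,\qquad \partial_{v_i}A=\lambda^2[\,S_i\ \ 0\,],\qquad \partial_{v_i}B=O(\lambda).
$$

For the last estimate, differentiating in $e_w$ brings out one factor $\lambda$ in the columns for $\psi$ and $u$. In the columns for $E$, the derivative at $e_w=0$ is independent of $\lambda$.

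Put $\chi=(1,-1,0,\dots,0)^\top\in\mathbb R^c$. Let $V_i$ be the direction that moves each $e_w$ by $\chi_wv_i$ and fixes the shared parameters. It lies in $\ker J$, and

$$
\begin{aligned}
J(\partial_{V_i}J)^\top&=c^{-1}\Big(\operatorname{diag}(\chi)\otimes A(\partial_{v_i}A)^\top+\mathbf 1\chi^\top\otimes B(\partial_{v_i}B)^\top\Big)\\
&=c^{-1}\lambda^3\operatorname{diag}(\chi)\otimes S_i+O(\lambda).
\end{aligned}
$$

Apply (1) with $C_1=S$ and all other blocks zero. The left side is $\langle\dot e_1-\dot e_2,v_i\rangle$, so

$$
\lambda^{-3}\langle\mathcal M_0(S),v_i\rangle\longrightarrow-\frac1{2c}\operatorname{Tr}[SS_i].
$$

The map $S\mapsto(\operatorname{Tr}[SS_i])_i$ is injective, and injectivity is an open condition. Thus $\mathcal M_0$ is injective for large $\lambda$, and so is $\mathcal M$. Fix such a $\lambda$ and put $\omega^\circ=\omega_\lambda$.

**Step 3: almost every point.** Let $\mathcal R$ be the ring of quotients $G_1/G_2$, where $G_1$ and $G_2$ are real-analytic on the whole $\omega$-space and $G_2(\omega^\circ)\ne0$. By Cramer's rule, a matrix over $\mathcal R$ that is invertible at $\omega^\circ$ has an inverse over $\mathcal R$. In particular, the head (2) has entries in $\mathcal R$.

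The logits are linear in $u$. So the entries of $J$ and of its first derivatives, evaluated at $\bar\theta(\omega)$, are affine in $u$ with analytic coefficients, and they also lie in $\mathcal R$. Both $K$ and the operator $Y\mapsto KY+YK$ are invertible at $\omega^\circ$. The projection onto $\ker J$ is $I-J^\top K^{-1}J$. It follows from (1) and (3) that the matrix of $\mathcal M$, in fixed bases, has entries in $\mathcal R$.

Consequently,

$$
\det(\Phi\Phi^\top),\qquad\det K,\qquad\det(\mathcal M^\top\mathcal M)
$$

belong to $\mathcal R$ and are nonzero at $\omega^\circ$. A real-analytic function on Euclidean space that is not identically zero vanishes only on a null set. Apply this to the finitely many numerators and denominators involved. For almost every $\omega$, the point $\bar\theta$ is well defined, it lies in $\Gamma$, and $\mathcal M$ is injective. The exceptional set does not depend on the language.

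**Step 4: all times.** The field $b$ is analytic on the open set where $K$ is invertible, and $Jb=0$. So the solution from $\bar\theta$ is unique, stays in $\Gamma$, and is analytic in $\tau$ on an open interval containing $[0,\tau_{\max})$. Part 1 follows from (3).

Suppose $C_w=C_{w'}$. Swapping $e_w$ and $e_{w'}$ maps solutions to solutions and fixes $\bar\theta$. By uniqueness, $e_w(\tau)=e_{w'}(\tau)$ for all $\tau$.

Suppose instead that $C_w\ne C_{w'}$. By injectivity, the analytic function $r_w-r_{w'}$ has a nonzero derivative at zero. Its zeros therefore have no accumulation point in $[0,\tau_{\max})$. Lemma 3.1 turns these two cases into parts 2 and 3. ∎

### B.3 Proof of Theorem 4.4

**Part 1.** If $f$ is constant, the probe makes no errors. Otherwise, Theorem 4.3 shows that $r_w(\tau)=\rho_{f(w)}$ for two vectors $\rho_+$ and $\rho_-$. Outside a discrete set of times, $\Delta=\|\rho_+-\rho_-\|$ is positive. Fix such a time.

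Start SGD at $\bar\theta$ or sufficiently close to it. By Lemma 3.2, with probability tending to one as $\eta\to0$, every prompt $w$ has a representation within $\Delta/5$ of $\rho_{f(w)}$.

On this event, suppose both classes appear in the labeled sample. Each class mean is then within $\Delta/5$ of its center. Every prompt is within $2\Delta/5$ of its own class mean and at least $3\Delta/5$ from the other, so the probe makes no errors.

An error is thus possible only when the test label differs from all $n$ training labels. This has probability $p(1-p)^n+(1-p)p^n$. For $n=1$, it is at most $1/2$. For $n\ge2$, at most one of $n+1$ binary labels can differ from all the others, so exchangeability bounds it by $1/(n+1)$.

**Part 2.** The function $L$ does not depend on $f$, so the output of a landscape-based method is independent of $f$. Single-target SGD uses only samples of $(w,q,x_t)$. Their law does not depend on $f$, so its output is also independent of $f$.

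Condition on the pre-trained model, the labeled sample and the test prompt. If the test prompt is absent from the sample, its label is a fair coin. This happens with probability $(1-1/c)^n\ge1-n/c$. ∎

## C Omitted Proofs in Section 5

**Proof of Theorem 5.1.** The prompts share no parameters, so $J$, $K$ and $Y$ are block diagonal. The block of $J$ for prompt $w$ is

$$
J_w=c^{-1/2}D^{1/2}[\,a_w\ \ g_wI\,].
$$

It has full row rank when $g_w>0$, so $\Gamma_+\subseteq\Gamma$. On $\Gamma_+$ we have $a_w=z^*/g_w$. Writing $s_w=g_w^2$,

$$
\operatorname{Tr}[\nabla^2L]=\frac{\operatorname{Tr}D}c\sum_w\Big(\frac{g_\flat^4}{s_w}+s_w\Big). \tag{5}
$$

This is minimized exactly when every $s_w=g_\flat^2$, with value $2g_\flat^2\operatorname{Tr}D$.

The direction $v=(g_w,-a_w)$ in block $w$ is tangent, and

$$
J_w(\partial_vJ_w)^\top=c^{-1}D^{1/2}\big(g_w^2I-a_wa_w^\top\big)D^{1/2}.
$$

This matrix is symmetric. In (1) we may therefore replace $KY$ by its symmetric part $C/2$. Also, $\langle b,v\rangle=\frac12\frac{d}{d\tau}(g_w^2-\|a_w\|^2)$, and $C_w$ has unit diagonal. Hence

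$$
\frac d{d\tau}\Big(s_w-\frac{\|z^*\|^2}{s_w}\Big)=\frac{\operatorname{Tr}D}c\Big(\frac{\kappa_wg_\flat^4}{s_w}-s_w\Big),
$$

or equivalently

$$
\dot s_w=\frac{\operatorname{Tr}D}c\cdot\frac{s_w\,(\kappa_wg_\flat^4-s_w^2)}{s_w^2+\|z^*\|^2}.
$$

From any positive initial value, the solution stays positive, exists for all time, and converges monotonically to $\kappa_w^{1/2}g_\flat^2$. When all $\kappa_w>0$, substituting into (5) gives the stated ratio.

If $\kappa_w=0$, then

$$
\frac d{d\tau}s_w^{-2}=\frac{2\operatorname{Tr}D}{c\,(s_w^2+\|z^*\|^2)}\longrightarrow\frac{2\operatorname{Tr}D}{c\,\|z^*\|^2}.
$$

Thus $1/s_w=\Theta(\sqrt\tau)$, and (5) grows at this rate. ∎
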